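# THE LATTICE PERIMETER AND THE DISCRETIZED EMPIRICAL PROCESS ON SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

Let $Q$ run over Révész's class of plane domains, whose boundaries have two bounded derivatives apart from a bounded number of corners. Let $Q[R]$ be the union of the squares of a grid of mesh $1/R$ that lie in $Q$. We determine the error made by replacing $Q$ with $Q[R]$ in the Wiener measure, the uniform empirical process, or the partial-sum process of i.i.d. variables $\xi$ with mean 0 and variance 1. In the limit, the errors at domains near $Q$ fill the interval $[-c\Lambda(Q),c\Lambda(Q)]$, where $c$ is explicit and

$$\Lambda(Q)=\int \gcd(x'(t),y'(t))\,dt$$

is the lattice perimeter of the boundary. Consequently the largest absolute value of the discretized process converges in law to $\sup(|G|+c\Lambda)$, where $G$ is the usual Gaussian limit. For partial sums $c=E|\xi|/2$, so this limit is not universal.

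Almost surely, for every domain of the class, the inner dyadic approximations of the Wiener measure have asymptotic error at most $\Lambda/\sqrt{2\pi}$. If they converge, the error is at most $\sqrt5/3$ times this. Both constants are attained by random $C^\infty$ domains.

## 1. Introduction

Let $\alpha_n$ be the empirical process of $n$ independent uniform points of the unit square $I^2$. In 1976 Révész studied $\alpha_n$ on the domains $Q_z$ bounded by the piecewise smooth curves $z$ of a class $\mathscr A$ (see N1 below).

**Theorem A** ([14]). *On a suitable probability space there are Brownian measures $\bar B_n$ such that $\sup_{z\in\mathscr A}|\alpha_n(Q_z)-\bar B_n(Q_z)|=O(n^{-\delta})$ a.s. for some $\delta>0$.*

The rate was improved by Massart [11].

There is a parallel theory for partial sums. Attach i.i.d. variables $\xi_I$ with mean 0 and variance 1 to the squares $I$ of a grid of mesh $1/R$. The *smoothed* partial-sum process is the signed measure with density $R\xi_I$ on $I$. We shall use the following form of the central limit theorem for the two processes. A *bracket* is a family of sets $\{A:A^-\subset A\subset A^+\}$, and its area is the Lebesgue measure $\lambda(A^+\setminus A^-)$.

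**Theorem B** (Dudley [5, 6], Alexander and Pyke [2]). *Suppose that for some $\beta<1$ and all small $\varepsilon$ a class of Borel subsets of $I^2$ is covered by $\exp(\varepsilon^{-\beta})$ brackets of area at most $\varepsilon$. Then $\alpha_n$ and the smoothed partial-sum process converge in law, in the uniform norm on the class, to the Brownian and the Wiener measure respectively. The limits have versions that are uniformly continuous in the distance $\lambda(A\triangle A')$.*

The Wiener measure of $Q_z$ is defined twice in [14]. It is first introduced as $\lim_r W(Q_z^r)$, where $Q_z^r$ is the union of the dyadic squares of side $2^{-r}$ inside $Q_z$. This limit exists a.s. for each fixed $z$. In the proofs it is replaced by a version built from inscribed polygons, and the grid is applied only to polygons. We ask what the first definition produces when all the domains are considered at once. The same question arises for an empirical process whose observations are recorded only as counts in grid squares, and for partial sums without smoothing.

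Two things are known. On Vapnik–Chervonenkis classes smoothing is unnecessary (Alexander [1]). On classes with smooth boundaries it cannot be omitted, because a boundary can be led around individual lattice points; see [7], [13], [3] and [2]. We know of no earlier limit theorem for the unsmoothed process on such a class.

We show that on $\mathscr A$ there is a limit, in which the Gaussian process is accompanied by a deterministic arithmetic term of the same order (Theorems 1 and 2). For partial sums this requires only the finite variance assumed in Theorem B. We then find the best possible bounds, in terms of that term, for the failure of the dyadic definition on a single domain (Theorem 3). All the results concern the plane.

The dents used in our lower bounds are the old observation just mentioned. That the lattice points of a thin convex set are collinear is a classical device, in the tradition of Jarník [8]. Boundary terms that distinguish rational from irrational directions occur in deterministic lattice sums; see Rosakis [15]. Our mode of convergence is close to the convergence of epigraphs and hypographs used for other empirical processes in [4].

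## 2. Notations and results

**N1.** Fix $L>0$ and an integer $M\ge0$. Let $\mathscr A=\mathscr A(L,M)$ consist of the simple closed curves $z=(x,y):[0,1]\to I^2$ that have *break points* $0=t_0<\dots<t_{M+1}=1$ off which

$$\max(|x'|,|y'|,|x''|,|y''|)\le L .$$

The closed domain bounded by $z$ is $Q_z$. The closure $\bar{\mathscr A}$ of $\mathscr A$ in the uniform norm is compact.

**N2.** $W$ is the Wiener measure (white noise), and $B(A)=W(A)-\lambda(A)W(I^2)$. We write $\bar W(z)$ and $\bar B(z)$ for the versions of $W(Q_z)$ and $B(Q_z)$ that are uniformly continuous in $z$. They exist by Theorem B and Lemma 1, and they extend continuously to $\bar{\mathscr A}$.

**N3.** For a positive integer $R$, the points of $R^{-1}\mathbb Z^2$ are *lattice points* and the squares of the corresponding grid are *cells*. Let $Q[R]$ be the union of the cells contained in $Q$, and put $Q^r=Q[2^r]$.

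**N4.** If $v=s(p,q)$ with $s>0$ and coprime integers $p,q$, put $\gcd(v)=s$. For every other $v\in\mathbb R^2$ put $\gcd(v)=0$. The *lattice perimeter* of $z\in\bar{\mathscr A}$ and its oblique part are

$$\Lambda(z)=\int_0^1\gcd(z'(t))\,dt,\qquad \Lambda^{\rm o}(z)=\int_{\{x'y'\ne0\}}\gcd(z'(t))\,dt .$$

The *lattice length* of a segment $[a,b]$ is $\gcd(b-a)$. Thus a circle has $\Lambda=0$, while for a rectangle with sides parallel to the axes $\Lambda$ is the ordinary perimeter.

Put $\Lambda^*=\sup_{\mathscr A}\Lambda$. Then $0<\Lambda^*\le L$. A square shows that $\Lambda^*=L$ when $L\le4$ and $M\ge3$.

**N5.** We treat three random measures $\nu_R$, each with a Gaussian limit $G$ and a constant $c$.

* **(W)** $\nu_R=W$, with $\nu_R(Q_z)=\bar W(z)$. Here $G=\bar W$ and $c=(2\pi)^{-1/2}$.
* **(E)** $\nu_R=\alpha_n$, where $n,R\to\infty$ and $n/R^2\to\mu\in[0,\infty]$. Here $G=\bar B$. For $0<\mu<\infty$ we put $c=\mu^{-1/2}E(\pi_\mu-\mu)^+$, where $\pi_\mu$ is Poisson with mean $\mu$. We put $c=0$ for $\mu=0$ and $c=(2\pi)^{-1/2}$ for $\mu=\infty$.
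* **(P)** $\nu_R$ is the smoothed partial-sum process, so that $\nu_R(Q[R])=R^{-1}\sum_{I\subset Q}\xi_I$. Here $G=\bar W$ and $c=E|\xi|/2$.

The discretization error is

$$D_R(z)=\nu_R(Q_z[R])-\nu_R(Q_z).$$

**Theorem 1.** *As $R\to\infty$, the graph $\Gamma_R=\{(z,D_R(z)):z\in\mathscr A\}$ converges in the Hausdorff distance to the non-random compact set*

$$\Gamma=\{(z,h):z\in\bar{\mathscr A},\ |h|\le c\Lambda(z)\}.$$

*The convergence holds a.s. in case* (W), *and in outer probability in cases* (E) *and* (P).

In particular, the discretized process has the usual Gaussian limit on every subclass on whose closure $\Lambda$ vanishes. On the whole class we have:

**Theorem 2.** *In each of the three cases $\sup_{\mathscr A}|D_R|\to c\Lambda^*$, in the same sense as in Theorem 1, and*

$$\sup_{z\in\mathscr A}|\nu_R(Q_z[R])|\ \longrightarrow\ \sup_{z\in\mathscr A}\big(|G(z)|+c\Lambda(z)\big)\quad\text{in law.}\tag{1}$$

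*The support of the limit law has left endpoint $c\Lambda^*$.*

Thus two standardized distributions of summands give the same limit in (1) if and only if they have the same first absolute moment. For the empirical process, grouping the observations changes the limit law of the supremum whenever $\mu>0$, although the mesh tends to zero.

**Theorem 2\*.** *Theorems 1 and 2 remain true if $Q[R]$ is taken to be the union of the cells whose upper right corner lies in $Q$.*

In case (P) this is the classical unsmoothed process $R^{-1}\sum_{j\in RQ}\xi_j$.

In Theorem 1 the domain may change with $R$. We now keep it fixed and put

$$d_r(z)=W(Q_z^r)-\bar W(z).$$

**Theorem 3.** *With probability one, every $z\in\mathscr A$ satisfies*

$$\limsup_{r\to\infty}|d_r(z)|\le\frac{\Lambda(z)}{\sqrt{2\pi}},\tag{2}$$

$$\limsup_{k\to\infty}\frac1k\sum_{r=1}^k|d_r(z)|\le\frac{\sqrt5}{3}\,\frac{\Lambda^{\rm o}(z)}{\sqrt{2\pi}}.\tag{3}$$

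*Also with probability one, there are regular $C^\infty$ curves $z_1,z_2\in\mathscr A$, both with $\Lambda=\Lambda^{\rm o}=\ell>0$, such that*

$$\limsup_r d_r(z_1)=-\liminf_r d_r(z_1)=\frac{\ell}{\sqrt{2\pi}},\qquad \lim_r d_r(z_2)=\frac{\sqrt5}{3}\,\frac{\ell}{\sqrt{2\pi}}.\tag{4}$$

So the dyadic definition is valid simultaneously for all the domains whose boundary has a rational direction only on a set of length zero. On other smooth domains it can diverge, and it can converge to the wrong value.

## 3. Proof of Theorem 1

Constants $C,C_1$ depend only on $L$ and $M$; further dependence is shown by a subscript. We take $R$ large. A random $o(1)$ is understood in the sense of Theorem 1.

**N6.** The *tube* $T(z,s)$ is the set of points of the plane within distance $s$ of the curve $z$. For $s\le2$ we have

$$\lambda(T(z,s))\le Cs,\qquad Q_z\triangle Q_{z^*}\subset T(z^*,\|z-z^*\|).\tag{5}$$

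The inclusion holds because the linear homotopy from $z^*$ to $z$ preserves winding numbers outside the tube.

**N7.** For $0<\varepsilon<1$ put

$$g_\varepsilon(v)=\sup_w\{\gcd(w)-|v-w|/\varepsilon\},\qquad \Lambda_\varepsilon(z)=\int_0^1g_\varepsilon(z')\,dt.$$

The function $g_\varepsilon$ is positively homogeneous and $\varepsilon^{-1}$-Lipschitz, and $\gcd(v)\le g_\varepsilon(v)\le|v|$. Since $\gcd$ is upper semicontinuous, $g_\varepsilon\downarrow\gcd$ and $\Lambda_\varepsilon\downarrow\Lambda$ as $\varepsilon\downarrow0$.

The derivatives of the curves of $\bar{\mathscr A}$ have uniformly bounded variation. Hence uniform convergence of the curves implies $L^1$ convergence of their derivatives. It follows that $\Lambda_\varepsilon$ is continuous, $\Lambda$ is upper semicontinuous, and $\Gamma$ is compact.

**Lemma 1.** *Let $S\ge2$ be an integer and $J_i=[(i-1)/S,i/S]$. Then $\mathscr A$ can be divided into at most $\exp(CS\log S)$ classes of diameter at most $\rho=CS^{-2}$. The curves of one class have the same orientation, and the same intervals $J_i$ contain their break points.*

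**Proof.** Choose break points for each curve. Record the orientation and the intervals containing break points. Record also all the $t_j$, $z(t_j)$ and $z(i/S)$ to within $S^{-2}$. Two curves with the same record differ by $O(S^{-2})$ at the points $i/S$ and at the break points of either curve. Between consecutive points of these kinds their difference has a bounded second derivative, so it is $O(S^{-2})$ everywhere. ∎

By Lemma 1 and (5), Theorem B applies to $\{Q_z\}$.

It also applies to the sets $T(z,s)\cap I^2$, $z\in\mathscr A$, $0\le s\le1$. Indeed, Kneser's inequality [10] says that $\lambda(T(z,ts))\le t^2\lambda(T(z,s))$ for $t\ge1$. With (5) it gives $\lambda(T(z,s+3\rho)\setminus T(z,s))\le C\rho$. So the tubes around one curve from each class, with radii in $\rho\mathbb Z$, provide the required brackets. A tube of negative radius is taken to be empty.

**N8.** From now on $S=\lceil R^{3/4}\rceil$. In each class choose a curve $z^*$. Let $v_i$ be the vector of its chord over $J_i$.

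Call $i$ *regular* if $J_i$ contains no break point and $|v_i|\ge1/R$. For regular $i$ we use the following objects.

* $e_i$ is the unit normal to $v_i$ that points outwards according to the orientation of the class.
* $K_i$ is the rectangle with the chord as its middle line and with half-width $C_1S^{-2}$.
* For a lattice point $a$, $I_i(a)$ is the cell on whose closure $\langle\cdot,e_i\rangle$ is maximal at the corner $a$. Ties are broken by treating a zero coordinate of $e_i$ as positive.

Let $V$ be the union of the cells contained in $Q_z$ for every $z$ of the class. Let $U$ be the set of cells contained in some but not all of these domains.

**Lemma 2.** *If $C_1$ is large enough, then for every $z$ in the class:*

(i) *all but $CS$ cells of $U$ have the form $I_i(a)$, with $i$ regular and $a\in K_i$;*

(ii) *the lattice points of $K_i$ are collinear, and the segment they span has lattice length at most $\int_{J_i}g_\varepsilon(z')\,dt+CS^{-2}/\varepsilon$;*

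(iii) *$|U|\le R\Lambda_\varepsilon(z)+CS/\varepsilon$.*

**Proof.** For regular $i$, every curve of the class satisfies

$$|z'(t)/S-v_i|\le CS^{-2}\qquad(t\in J_i).\tag{6}$$

(i) Suppose that $I\subset Q_{z^1}$ and $I\not\subset Q_{z^2}$, where both curves are in the class. The curve $z^1$ misses the interior of $I$. So $z^2$ misses the concentric open square of side $1/R-2\rho$, and by (5) the centre of $I$ lies in $Q_{z^2}$. Therefore $z^2$ meets the interior of $I$.

Let $I'$ be the largest open square concentric with $I$ that misses $z^2$. Then $I'\subset Q_{z^2}$, its side is between $1/R-2\rho$ and $1/R$, and its boundary contains a point $w=z^2(t)$. Let $t\in J_i$.

Over an interval containing a break point the curve $z^*$ has length $O(1/S)$. Over any other irregular interval it has length $O(1/R)$. So the irregular indices account for at most $C(R/S+S)\le CS$ cells.

Now let $i$ be regular, and let $e$ be the outward normal of $z^2$ at $w$. Near $w$ the boundary of $Q_{z^2}$ is a single $C^1$ arc. As $I'$ is convex and lies in $Q_{z^2}$,

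$$\sup_{I'}\langle\,\cdot-w,e\rangle=0 .$$

By (6), $|e-e_i|\le CRS^{-2}$. Hence

$$\Big|\sup_I\langle\,\cdot-w,e_i\rangle\Big|\le C\rho+2|e-e_i|/R\le CS^{-2}.$$

Moreover $w$ is within $CS^{-2}$ of the chord. So $I=I_i(a)$, where $a$ either lies in $K_i$ or is within $2/R$ of an end of the chord. The second alternative accounts for at most $CS$ cells.

(ii) The area of $K_i$ is $O(S^{-3})=o(R^{-2})$, whereas a nondegenerate lattice triangle has area at least $R^{-2}/2$. So the lattice points are collinear. If $a,b$ are the extreme ones, suitably ordered, then $b-a=\theta v_i+O(S^{-2})$ with $0\le\theta\le1$. By (6),

$$\gcd(b-a)\le g_\varepsilon(b-a)\le g_\varepsilon(z'(t))/S+CS^{-2}/\varepsilon\qquad(t\in J_i).$$

Average this over $J_i$.

(iii) The segment contains $1+R\gcd(b-a)$ lattice points. Sum over $i$ and use (i). ∎

**Lemma 3.** *For each $R$ let $\mathscr F_R$ be a non-random family of at most $\exp(R^{4/5})$ Borel subsets of $I^2$, each lying in some tube $T(z,C/R)$ with $z\in\mathscr A$. Then $\nu_R(A)=o(1)$ uniformly in $A\in\mathscr F_R$. Uniformly in those $A\in\mathscr F_R$ that are unions of cells,*

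$$\sum_{I\subset A}\nu_R(I)^{\pm}=cR\lambda(A)+o(1).\tag{7}$$

**Proof.** First consider (W), (E) with $\mu>0$, and (P) with bounded summands. Since $\lambda(A)\le C/R$, the Gaussian tail bound, Bernstein's inequality and Hoeffding's inequality respectively give

$$P(|\nu_R(A)|>\delta)\le2e^{-\delta'R},$$

where $\delta'>0$ does not depend on $R$ or $A$.

The variables $R\nu_R(I)^\pm$ have uniformly bounded exponential moments, and their common mean tends to $c$. They are independent in cases (W) and (P). In case (E) they are monotone functions of multinomial counts, which are negatively associated [9]. The moment generating function of their sum is then at most the product of the individual ones. The sum in (7) has at most $CR$ terms, so Chernoff's bound again gives a probability at most $2e^{-\delta'R}$ for a deviation $\delta$. A union bound, with the Borel–Cantelli lemma in case (W), settles these cases.

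Next consider (E) with $\mu=0$, and let $A\subset T=T(z,C/R)\cap I^2$. The total variation of $\alpha_n$ on $A$ is at most $\alpha_n(T)+2n^{1/2}\lambda(T)$. The first term is uniformly $o(1)$ by Theorem B for tubes, because $\lambda(T)\to0$. The second is $O(n^{1/2}/R)=o(1)$.

Finally consider (P) in general. Write $\xi=\xi'+\xi''$, with $\xi'$ bounded and centred and with $E|\xi''|\le\delta$. Let $\nu''$ have density $R|\xi_I''|$ on $I$. Replacing $\xi$ by $\xi'$ changes $\nu_R(A)$ and the sum in (7) by at most $\nu''(T)$, and it changes $cR\lambda(A)$ by at most $C\delta$. Theorem B for tubes, applied to the variables $|\xi''_I|-E|\xi''|$, gives

$$\nu''(T)=RE|\xi''|\lambda(T)+o(1)\le C\delta+o(1)$$

uniformly in $z$. Since $\delta$ is arbitrary, the lemma follows. ∎

A curve may have a rational direction on a set of positive length without containing any segment. A curve of $\bar{\mathscr A}$ may also retrace itself. The next lemma deals with both possibilities. Call a curve *interior* if it lies in the open square and belongs to $\mathscr A(L',M)$ for some $L'<L$.

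**Lemma 4.** *Let $z\in\bar{\mathscr A}$ and $\delta>0$. Arbitrarily close to $z$ there is an interior curve containing finitely many disjoint segments of rational direction, whose total lattice length exceeds $\Lambda(z)-\delta$. The segments are free of break points and are traversed with nonzero speed.*

**Proof.** After a slight contraction towards the centre of $I^2$, we may suppose that $z=\lim z_k$, where the $z_k\in\mathscr A(L',M)$ lie in a compact part of the open square and $L'<L$. We may also suppose that their break points converge. The limits serve as the break points of $z$.

For a primitive integer vector $v$, let $E_v$ be the set of parameters, other than break points, at which $z'$ is nonzero and parallel to $v$. Let $\omega$ be the image under $z$ of the measure $\gcd(z'(t))\,dt$. Call a point $w$ of the curve *good* if $z^{-1}(w)$ is finite and, for some $v$, consists of density points of $E_v$ that belong to $E_v$.

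We claim that $\omega$-almost every point is good. Consider the break points, the zeros of $z'$, and the points of the sets $E_v$ that are not density points. Their image has length zero, so by the area formula it has $\omega$-measure zero. Every other point of the curve has isolated, and therefore finitely many, preimages. Transversal self-intersections are isolated solutions of $z(s)=z(t)$, so there are at most countably many. As $\omega$ has no atoms, the claim follows.

Take a good point as the origin, with direction $v=(p,q)$. We may suppose $|q|\le|p|$. Put $u=y-qx/p$. In a disc of small radius $h$ about the origin, the curve consists of a fixed number $N$ of arcs on which $x'\neq0$. Along them $u'$ is Lipschitz and vanishes on a set of density one at the centre. Hence

$$u'=o(h),\qquad u=o(h^2).\tag{8}$$

With $h_1=h|p|/|v|$, the $\omega$-measure of the disc is $2Nh_1/|p|+o(h)$.

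Fix a small $\eta>0$. Choose a smooth $\chi(x)$ with values in $[0,1]$, equal to 0 for $|x|\le(1-2\eta)h_1$ and to 1 for $|x|\ge(1-\eta)h_1$. We can arrange that $|\chi'|\le C_\eta/h$ and $|\chi''|\le C_\eta/h^2$.

For large $k$ the corresponding $N$ arcs of $z_k$ are $C^1$-close to those of $z$. On each of them keep $x$ and replace $u$ by

$$\chi u+(1-\chi)u_0,$$

where $u_0$ is the value of $u$ on that arc at $x=0$. The arcs are disjoint graphs over the $x$-axis, and this operation preserves their strict order. It takes place in a compact part of the open disc which, for large $k$, the rest of $z_k$ does not visit. So the new curve is simple.

Its second coordinate is $\chi y+(1-\chi)(qx/p+u_0)$. The first and second derivatives of this function are convex combinations of numbers of modulus at most $L'$, plus terms bounded by

$$C_\eta\big(\sup|u'|/h+\sup|u|/h^2\big).$$

By (8), the new curve is interior if $h$ is small and $k$ is then taken large. It contains $N$ segments of total lattice length $2N(1-2\eta)h_1/|p|$. For small $h$ this is at least $1-3\eta$ times the $\omega$-measure of the disc.

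By the Vitali covering theorem for Radon measures ([12], Theorem 2.8), finitely many disjoint closed discs of this kind, as small as we like, carry $\omega$-measure at least $\Lambda(z)-\eta$. Modify $z_k$ in all of them, for one large $k$. A small enough $\eta$ gives the lemma. ∎

**Proof of Theorem 1.** For each class, both $Q_{z^*}\triangle V$ and the cells of $U$ lie in $T(z^*,2/R)$. Lemma 3 and the asymptotic equicontinuity given by Theorem B show that

$$D_R(z)=\sum_{I\in U,\ I\subset Q_z}\nu_R(I)+o(1)\tag{9}$$

uniformly in $z$. The sum lies between $-\sum_U\nu_R(I)^-$ and $\sum_U\nu_R(I)^+$. By Lemmas 2 and 3, for each fixed $\varepsilon$,

$$|D_R(z)|\le c\Lambda_\varepsilon(z)+o(1)\qquad\text{uniformly in }z\in\mathscr A.\tag{10}$$

The compact sets $\{(z,h):|h|\le c\Lambda_\varepsilon(z)+\varepsilon\}$ decrease to $\Gamma$. So every point of $\Gamma_R$ is within $o(1)$ of $\Gamma$.

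For the converse it suffices, by compactness, to approximate one fixed point $(z,h)\in\Gamma$. Given $\delta$, choose $\varepsilon$ with $\Lambda_\varepsilon(z)<\Lambda(z)+\delta$. Take a curve $\tilde z$ from Lemma 4, within $\delta$ of $z$ and so close to it that $\Lambda_\varepsilon(\tilde z)<\Lambda(z)+\delta$. Shorten its segments slightly, keeping their total lattice length $\ell$ above $\Lambda(z)-\delta$.

Translate a neighbourhood of each shortened segment by at most $1/R$, so that its line passes through a lattice point. With fixed cut-off functions this changes $\tilde z$ by $O(1/R)$ in the $C^2$ norm. The curve remains simple and interior.

Let $U'$ consist of the cells on the inner side of the translated segments that have a corner on an oblique segment, or an edge on a horizontal or vertical one. These cells lie in the domain, and $|U'|=R\ell+O(1)$.

An arbitrarily small smooth inward dent, at that corner or at the midpoint of that edge, removes the cell from $Q[R]$ and affects no other cell. Hence any subset of $U'$ can be removed by a curve of $\mathscr A$ within $O(1/R)$ of $\tilde z$.

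Let $z^+$ remove the cells of $U'$ with negative mass, and let $z^-$ remove those with positive mass. By Lemma 3,

$$D_R(z^+)-D_R(z^-)=\sum_{I\in U'}|\nu_R(I)|+o(1)=2c\ell+o(1).$$

By (10), $|D_R(z^\pm)|\le c(\Lambda(z)+\delta)+o(1)$. Therefore

$$\pm D_R(z^\pm)\ge c(\Lambda(z)-3\delta)-o(1).$$

Pass from $z^-$ to $z^+$ by changing one cell at a time. By Lemma 3, applied to single cells, the steps of $D_R$ are uniformly $o(1)$. So one of the intermediate curves has $|D_R-h|\le3c\delta+o(1)$. ∎

## 4. Proof of Theorem 2

Lemma 4 shows that

$$\max_{\bar{\mathscr A}}(f+c\Lambda)=\sup_{\mathscr A}(f+c\Lambda)$$

for every continuous $f$ on $\bar{\mathscr A}$. Taking $f=0$ and using Theorem 1, we get the first assertion.

Suppose that $f_R\to f$ uniformly on $\mathscr A$, with $f$ continuous on $\bar{\mathscr A}$, and that $\Gamma_R\to\Gamma$. Then

$$\sup_{(z,h)\in\Gamma_R}|f_R(z)+h|\to\max_{(z,h)\in\Gamma}|f(z)+h|=\sup_{\mathscr A}(|f|+c\Lambda).$$

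Now $\nu_R(Q_z)$ converges in law to $G$ by Theorem B, and $\Gamma$ is non-random. So (1) follows from the extended continuous mapping theorem.

The limit variable lies between $c\Lambda^*$ and $c\Lambda^*+\sup|G|$. A centred Gaussian measure on $C(\bar{\mathscr A})$ charges every ball about the origin. This gives the left endpoint. ∎

**Proof of Theorem 2\*.** Define $V$ and $U$ by the new rule. By (5), the upper right corner of a cell of $U$ lies in $T(z^*,\rho)$. With at most $CS$ exceptions it therefore lies in one of the $K_i$, and Lemma 2(iii) follows as before. In the converse part, let $U'$ be the set of cells whose upper right corner lies on one of the segments. A dent at that corner removes just that cell. The rest of the proofs is unchanged. ∎

## 5. Proof of Theorem 3

Inequality (2) is contained in Theorem 1. In this section $c=(2\pi)^{-1/2}$ and $\gamma=c\sqrt5/3$. We extend $W$ to the whole plane, which does not affect Lemma 3. Cells and lattice points of mesh $2^{-j}$ are said to have *level* $j$.

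Let $I_k\supset I_{k+1}\supset\cdots$ be cells of levels $k,k+1,\dots$. Then $EW(I_j)W(I_l)=4^{-\max(j,l)}$. Hence $Y=\sum_{j\ge k}W(I_j)$ satisfies

$$EY^2=4^{-k}\sum_{i\ge0}(2i+1)4^{-i}=\frac{20}{9}\,4^{-k},\qquad EY^+=2\gamma\,2^{-k}.\tag{11}$$

**N9.** Fix $m\ge1$, put $R=2^{r+m}$, and consider only the levels $r<j\le r+m$. Let $\sigma\subset[-1,2]^2$ be a segment joining two lattice points of level $r+m$, with one side marked. Write $\ell(\sigma)$ for its lattice length.

A cell of one of these levels is *attached* to $\sigma$ if it lies on the marked side of the line of $\sigma$ and

* has a corner on $\sigma$, when $\sigma$ is oblique;
* has an edge on $\sigma$, when $\sigma$ is horizontal or vertical.

A family of attached cells is *admissible* if, with each cell, it contains all the attached cells inside that cell. For oblique $\sigma$ it must also contain all the attached cells containing that cell.

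Let $\Phi(\sigma)$ be the maximum of $\sum_I s_{j(I)}W(I)$ over admissible families and over signs $s_j=\pm1$, where $j(I)$ is the level of $I$.

**Lemma 5.** *Almost surely, as $r\to\infty$, uniformly in $\sigma$ with $\ell(\sigma)\ge R^{-4/5}$,*

$$\frac{\Phi(\sigma)}{\ell(\sigma)}\le\begin{cases}(m+1)\gamma+o(1)&\text{if $\sigma$ is oblique,}\\ 4\sqrt m+o(1)&\text{otherwise.}\end{cases}$$

**Proof.** We may fix the signs. Write $\ell=\ell(\sigma)$. Then $\Phi$ is a maximum of centred Gaussian variables of variance at most $C_m\ell/R$. By Gaussian concentration,

$$P(\Phi>E\Phi+\ell/r)\le\exp\big(-R^{1/5}/(C_mr^2)\big).$$

There are $O(R^4)$ segments. So it suffices to bound $E\Phi$.

Let $\sigma$ be oblique. The cells attached at one point $a$ are nested, and they are taken all together or not at all. Suppose that $k$ is the first of our levels at which $a$ is a lattice point. Since all the covariances are nonnegative, (11) shows that $a$ contributes at most $2\gamma2^{-k}$ to $E\Phi$.

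At the first of our levels at which the line contains lattice points, $\sigma$ has $\ell2^k+O(1)$ of them. At each later level $k$ it has $\ell2^{k-1}+O(1)$ new ones. Thus

$$E\Phi\le(m+1)\gamma\ell+O(2^{-r}),$$

and the last term is $o(\ell)$.

Now let $\sigma$ be horizontal or vertical. For an attached cell $I$ of level $j$, let $Y_I$ be the signed sum over all the attached cells contained in $I$. Its standard deviation is at most

$$\sum_{i\ge0}2^{-j-i/2}\le4\cdot2^{-j}.$$

The maximal cells of an admissible family have non-overlapping edges on $\sigma$. Therefore

$$\Phi\le\int_\sigma\max_j2^j|Y_{I_j(w)}|\,dw,$$

where $I_j(w)$ is the attached cell of level $j$ over $w$, if there is one. The integrand is a maximum of at most $m$ variables with second moments at most 16. Its mean is at most $4\sqrt m$. ∎

**Proof of (3).** Fix $m$ and rational $\eta,\varepsilon\in(0,1)$. Use the classes of N8 for $R=2^{r+m}$. The proof of Lemma 2(i) applies, with the same classes and the same regular indices, at each level $r<j\le r+m$. Only the constants, including $C_1$, now depend on $m$. Write $V_j$ and $U_j$ for the sets $V$ and $U$ at level $j$.

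Call a regular index $i$ *rich* if

* $K_i$ contains more than $\eta R/S$ lattice points of level $r+m$, and
* $J_i$ is farther than $\eta$ from the intervals containing break points.

For rich $i$, take the segment spanned by these lattice points and shorten it at each end by between $4\cdot2^{-r}$ and $O_\eta(2^{-r})$. We do this so that its ends are again lattice points. Call the result $\sigma_i$ and mark its inner side. For large $r$ we have $\ell(\sigma_i)\ge R^{-4/5}$. All these objects depend only on the class.

By Lemma 2(i), for large $r$ at most $C\eta R$ cells of $U_j$ are attached to none of the $\sigma_i$. Apply Lemma 3 at level $j$ to these cells. Apply it also, as in (9), to $V_j$ with the attached cells deleted. We obtain, uniformly in $z$,

$$\Big|d_j(z)-\sum_{I\text{ attached, of level }j,\ I\subset Q_z}W(I)\Big|\le C_m\eta+o(1).\tag{12}$$

Now fix $z\in\mathscr A$. The rest of the argument is deterministic.

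For rich $i$, the primitive direction vector of $\sigma_i$ has length at most $C/\eta$. So only finitely many directions occur. By (6), for large $r$ we have $|z'|\ge\eta/3$ on $J_i$, and the tangent there makes an angle $O_{m,\eta}(1/S)$ with $\sigma_i$.

Consider the parameters at which $|z'|\ge\eta/3$ and which are at least $\eta$ from the break points. They form a compact set, and $z$ is simple. So around each corresponding point of the curve there is a disc, of a radius independent of the point, that meets the curve in a single $C^1$ arc. For large $r$ this has two consequences.

First, no cell is attached to two of the shortened segments.

Second, if $\sigma_i$ is oblique, then both coordinates are strictly monotone along the nearby arc. A cell attached at $a$ then lies in $Q_z$ exactly when $a\in Q_z$.

So for oblique $\sigma_i$ the attached cells lying in $Q_z$ form an admissible family. For horizontal and vertical $\sigma_i$ this is automatic. Choosing $s_j$ to be the sign of $d_j(z)$, we get from (12)

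$$\sum_{j=r+1}^{r+m}|d_j(z)|\le\sum_{i\text{ rich}}\Phi(\sigma_i)+C_m\eta+o(1).$$

The total lattice length of all the $\sigma_i$ is at most $C$. By Lemma 2(ii), that of the oblique ones is at most $\int_{\{x'y'\ne0\}}g_\varepsilon(z')\,dt+o(1)$. Apply Lemma 5, let $r\to\infty$, and then let $\eta,\varepsilon\to0$. This gives

$$\limsup_{r\to\infty}\sum_{j=r+1}^{r+m}|d_j(z)|\le(m+1)\gamma\Lambda^{\rm o}(z)+C\sqrt m .$$

Divide by $m$ and let $m\to\infty$. ∎

**Proof of (4).** Take a regular $C^\infty$ convex curve, small enough to be interior, that consists of a segment of the diagonal $y=x$ and a strictly convex arc below it. Let $\sigma$ be the projection of the segment on the $x$-axis.

For a dyadic rational $a$, let $k(a)$ be the least $k$ with $2^ka\in\mathbb Z$. Put

$$\Delta_a=[a-8^{-k(a)},\,a+8^{-k(a)}].$$

Fix a large $k_0$ and go through the points with $k(a)>k_0$ in order of increasing $k(a)$. *Retain* $a$ if $\Delta_a$ lies in $\sigma$ and misses the intervals of the points already retained. The part of $\sigma$ outside the retained intervals has measure $\ell>0$.

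A point with $k(a)=k$ can be blocked only by a point $b$ with $2\cdot8^{-k(b)}\ge2^{-k}$. There are $O(2^{k/3})$ retained points $b$ of this kind. Their intervals are disjoint, and each blocks $2^{k-1}|\Delta_b|+O(1)$ points. Therefore

$$\#\{a\text{ retained}:k(a)=k\}=(\ell+o(1))\,2^{k-1}.\tag{13}$$

Let $\phi(x)=\exp(-1/(1-x^2))$ for $|x|<1$, and $\phi(x)=0$ otherwise. Given signs $s_a$, replace the segment by the graph of

$$x+\sum_{a\text{ retained}}s_a\exp(-2^{k(a)})\,\phi\big(8^{k(a)}(x-a)\big).$$

If $k_0$ is large, then for every choice of signs the graph is increasing and the resulting curve $z$ is a regular $C^\infty$ member of $\mathscr A$.

Outside the retained intervals the graph has slope 1. Inside each of them its slope is analytic and non-constant, so it is rational only on a countable set. The strictly convex arc contributes nothing to the lattice perimeter. Hence $\Lambda(z)=\Lambda^{\rm o}(z)=\ell$.

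Let $I_r(a)$ be the cell of level $r$ with upper left corner $(a,a)$. Let $H_{r,m}$ be the set of retained points with $r-m<k(a)\le r$. We claim that almost surely, for every $m$ and every choice of signs,

$$\limsup_{r\to\infty}\Big|d_r(z)-\sum_{a\in H_{r,m},\ s_a=1}W(I_r(a))\Big|\le c\ell2^{-m}.\tag{14}$$

Near the graph, a cell of large level lies in $Q_z$ exactly when its upper left corner does. Let $r$ be large and $a\in H_{r,m}$. Changing $s_a$ alters the membership in $Q_z$ of just one lattice point of level $r$, namely $(a,a)$. So

$$X_r=W(Q_z^r)-\sum_{a\in H_{r,m},\ s_a=1}W(I_r(a))$$

does not depend on the signs in $H_{r,m}$. Changing these signs moves the curve by $o(1)$. Apply Theorem 1 to the two extreme choices of them. It gives

$$X_r+\sum_{H_{r,m}}W(I_r(a))^+\le\bar W(z)+c\ell+o(1),$$

$$X_r-\sum_{H_{r,m}}W(I_r(a))^-\ge\bar W(z)-c\ell-o(1).$$

By (13) and Lemma 3, both sums tend to $c\ell(1-2^{-m})$. This proves (14).

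To obtain $z_1$, take

$$s_a=(-1)^j\operatorname{sign}W(I_{j^2}(a))\qquad\text{when }(j-1)^2<k(a)\le j^2 .$$

Along $r=j^2$, the sum in (14) tends to $c\ell(1-2^{-m})$ for even $j$ and to its negative for odd $j$. Let $m\to\infty$ and use (2).

To obtain $z_2$, take

$$s_a=\operatorname{sign}Y_a,\qquad Y_a=\sum_{j\ge k(a)}W(I_j(a)).$$

The closure of $I_{k(a)}(a)$ meets the diagonal only at $(a,a)$. So these dyadic cells are disjoint, and the variables belonging to different points $a$ are independent.

If $k(a)=r-i$, then $EY_aW(I_r(a))=(i+\frac43)4^{-r}$. By (11),

$$E\big[W(I_r(a));\,Y_a>0\big]=c\,\frac{3}{2\sqrt5}\Big(i+\frac43\Big)2^{-r-i}.$$

For fixed $i$, the part of the sum in (14) with $k(a)=r-i$ has variance $O(2^{-r})$. By (13), Chebyshev's inequality and the Borel–Cantelli lemma, it tends a.s. to

$$c\ell\,\frac{3}{4\sqrt5}\Big(i+\frac43\Big)4^{-i}.$$

Since $\sum_{i\ge0}(i+\frac43)4^{-i}=\frac{20}{9}$, letting $m\to\infty$ in (14) gives

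$$\lim_r d_r(z_2)=c\ell\cdot\frac{3}{4\sqrt5}\cdot\frac{20}{9}=\frac{\sqrt5}{3}\,c\ell .\qquad∎$$
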